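# The highest breakdown point in the errors-in-variables model with unknown error shape

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Orthogonal regression M estimates require the shape matrix of the elliptical errors to be known. We determine how much robustness is possible when it is unknown and there are no replicates. Consider models with bounded moments of some order above four, error and signal variances bounded below, and error excess kurtosis at least $\kappa$ in absolute value. For small $\kappa$ and in every dimension, the highest breakdown point that a Fisher consistent estimate can guarantee lies between $\exp(-C/\kappa)$ and $\exp\{-1/(12\kappa)\}$. The upper bound comes from an explicit pair of normal scale mixtures, which also shows that exponentially many observations are needed even without outliers. The lower bound is achieved by a minimum distance estimate. Up to contamination $\exp(-C/\kappa)$, its angular bias is at most linear, with slope polynomial in $1/\kappa$. The fourth cumulant is exceptional: given enough moments, any higher cumulant of size $\kappa$ ensures a breakdown point at least polynomial in $\kappa$.

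*Some key words:* Breakdown point; Elliptical distribution; Errors-in-variables; Kurtosis; Maximum bias; Orthogonal regression.

## 1. INTRODUCTION

We study the estimation of a hyperplane from independent copies of a random vector $x$ in $R^{p+1}$, $p\geq1$, which satisfies

$$x=X+e,\qquad a'X=b,\qquad e=\Sigma^{1/2}U. \tag{1}$$

Here $a$ is a unit vector, $U$ is spherically symmetric and independent of $X$, and the shape matrix $\Sigma$ is nonnegative definite. The distributions of $X$ and $U$ are unspecified.

Let $F$ be the distribution of $x$, and regard an estimate $\hat a$ as a functional on distributions. Following Zamar (1989), define its maximum bias and breakdown point by

$$B(\hat a,F,\varepsilon)=\sup_H\,[1-|a'\hat a\{(1-\varepsilon)F+\varepsilon H\}|],\qquad \varepsilon^*(\hat a,F)=\inf\{\varepsilon:B(\hat a,F,\varepsilon)=1\},$$

where $H$ ranges over all distributions. The estimate is Fisher consistent at $F$ if $\hat a(F)=\pm a$.

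For $\Sigma$ known up to a factor, Zamar (1989) gives conditions for the consistency of orthogonal regression M estimates. With a bounded loss, their breakdown point at the Gaussian model is positive and is governed by the signal-to-noise ratio. Zamar (1992) finds the most bias-robust of them. The robust methods of Cheng & Van Ness (1992), He & Liang (2000) and Fekri & Ruiz-Gazen (2004) also use prior information on the error covariance. Zamar (1989, § 1) conjectures that consistency and robustness would survive the substitution of a consistent, robust estimate of the shape. We ask what this, or any other device, can achieve from the sample alone.

Methods which dispense with prior information on $\Sigma$ usually rely on nonnormality of $X$; see Reiersøl (1950), Bickel & Ritov (1987), Ben-Moshe (2021) and Gassiat, Le Corff & Lehéricy (2022). These authors take the errors to be normal, or to have independent coordinates or blocks. Nonnormal elliptical errors with nonsingular shape have neither property, and these papers do not bound the breakdown point.

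If $X$ and $e$ are both normal, $a$ is not identified. The attainable breakdown point must therefore tend to zero as the model approaches normality, and one might expect it to do so like a power of the error kurtosis. We show that in the worst case it does so exponentially fast, and no faster.

To be precise, fix $m>4$ and $K\geq1$. Let $\mathcal C(K)$ be the class of models (1) such that, for every unit vector $t$,

$$E|t'(x-Ex)|^m\leq K,\qquad \operatorname{var}(t'e)\geq 1/K,\qquad \operatorname{var}(t'X)\geq\{1-(t'a)^2\}/K. \tag{2}$$

In this class we normalize $\Sigma=\operatorname{cov}(e)$ and write $\kappa_j$ for the $j$th cumulant of the first coordinate $U_1$ of $U$. Thus $\kappa_4$ is the excess kurtosis of every projection of $e$. For $0<\kappa\leq1$, let $\mathcal C(K,\kappa)$ be the subclass with $|\kappa_4|\geq\kappa$. Throughout, $c$ and $C$ denote positive constants which depend only on $K$ and $m$, and may change from line to line. In particular they do not depend on $p$ or $\kappa$.

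An estimate is defined in § 2. Two examples which limit all consistent estimates are constructed in § 3. The main results are stated in § 4 and discussed in § 5, and the longer proofs are in the Appendix.

## 2. A MINIMUM DISTANCE ESTIMATE

We use the minimum distance principle of Wolfowitz (1957), whose robustness was studied by Donoho & Liu (1988). Let $D(F,G)$ be the supremum of $|F(A)-G(A)|$ over half-spaces $A$. Let $\mathcal M$ be the set of all distributions of the form (1), with no moment conditions and with singular $\Sigma$ allowed. Given a distribution $G$, choose $\tilde F\in\mathcal M$ with

$$D(G,\tilde F)\leq2\inf_{F\in\mathcal M}D(G,F), \tag{3}$$

and let $\hat a_D(G)$ be the unit normal in some representation (1) of $\tilde F$. Our results hold for every such choice. The definition does not involve $K$, $m$ or $\kappa$. By the triangle inequality,

$$D(F,\tilde F)\leq3D(F,G)\qquad(F\in\mathcal M). \tag{4}$$

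The choice (3) is possible even if the infimum is zero, because convergence in $D$ implies weak convergence and $\mathcal M$ is weakly closed. Indeed, suppose that $X_n+e_n$ converges in distribution. Since $X_n-e_n$ has the same distribution, $X_n$ and $e_n$ are tight. Scale $\Sigma_n$ to have largest eigenvalue one. Each coordinate of $U_n$ is then distributed as a projection of $e_n$, so $U_n$ is tight. A subsequence of $(X_n,U_n,\Sigma_n,a_n,b_n)$ therefore converges to a representation of the limit.

## 3. EXAMPLES

Both examples exhibit one model as a slight contamination of another whose hyperplane is perpendicular to it. Bounding the bias by overlapping neighbourhoods is standard; see He & Simpson (1993). The first construction applies the nonidentifiability of the Gaussian model to the random variances of a normal scale mixture.

*Example* 1. Let $0<\kappa\leq1/8$ and $\sigma^2=\kappa/2$. Let $\mu$ be the product of $N(1,\sigma^2)$ and $N(1,3\sigma^2)$, and put

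$$S=[\tfrac12,\tfrac32]\times[\tfrac12,\tfrac32],\qquad \tilde S=[\tfrac12,\tfrac32]\times[0,2].$$

Draw $(V,W)$ from $\mu$ conditioned on $S$. Independently draw two independent standard normal vectors $Z$ and $Z^*$. Let $F$ be the distribution of $X+e$, where

$$e=V^{1/2}\operatorname{diag}(1,2,3,\ldots,3)^{1/2}Z,\qquad X=W^{1/2}\operatorname{diag}(1,0,1,\ldots,1)Z^*.$$

When $p=1$, only the first two diagonal entries are present. Define $\tilde F$ in the same way, with $\tilde S$ in place of $S$ and the first two coordinates interchanged.

Since $S$ and $\tilde S$ are rectangles, $V$ and $W$ are independent, so both distributions satisfy (1). Their normals are $a=(0,1,0,\ldots,0)'$ and $\tilde a=(1,0,\ldots,0)'$.

In both models $EV=EW=1$, and the conditional variances of $x$ given $(V,W)$ are at most 7. Hence (2) holds whenever $K\geq K_0=7^{m/2}E|Z_1|^m$. Also $\kappa_4=3\operatorname{var}(V)$. The truncation of $V$ is at two or more standard deviations, so $\operatorname{var}(V)\geq\frac34\sigma^2$ and $\kappa_4\geq\kappa$. Thus both models belong to $\mathcal C(K,\kappa)$.

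The conditional covariance matrices in the two models are

$$\Gamma(v,w)=\operatorname{diag}(v+w,\,2v,\,3v+w,\ldots,3v+w),$$
$$\tilde\Gamma(v,w)=\operatorname{diag}(2v,\,v+w,\,3v+w,\ldots,3v+w).$$

Consider the linear involution

$$J(v,w)=\{\tfrac12(v+w),\ \tfrac12(3v-w)\}.$$

It preserves the mean and covariance matrix of $\mu$, and hence $\mu$ itself. Moreover $\tilde\Gamma\circ J=\Gamma$ and $J(S)\subset\tilde S$. Therefore, as measures,

$$\mu(\tilde S)\tilde F\geq\int_{J(S)}N(0,\tilde\Gamma)\,d\mu=\int_SN(0,\Gamma)\,d\mu=\mu(S)F.$$

Finally,

$$\mu(S)/\mu(\tilde S)\geq\operatorname{pr}\{|N(0,3\sigma^2)|\leq\tfrac12\}\geq1-\exp\{-1/(24\sigma^2)\}.$$

It follows that, for some distribution $H$,

$$\tilde F=(1-\varepsilon_0)F+\varepsilon_0H,\qquad \varepsilon_0=\exp\{-1/(12\kappa)\}. \tag{5}$$

Both models are well conditioned and have light tails. They also share the distribution of $U$, so knowing that distribution would not help.

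*Example* 2. Nonnormality of $X$ cannot in general replace nonnormality of $e$. Let $V$ equal 2 or 3 with equal probabilities. Let $F$ be the model with

$$e\sim N(0,I),\qquad X=(V-1)^{1/2}\operatorname{diag}(1,\ldots,1,0)Z.$$

Only multiples of the last coordinate of $x$ are normal, so $a=(0,\ldots,0,1)'$ is identified among models with normal errors. For $\sigma>0$, let $\tilde F_\sigma$ be the model with

$$e=V^{1/2}\operatorname{diag}(1,\ldots,1,\sigma)Z,\qquad X\sim N\{0,\operatorname{diag}(0,\sigma^2,\ldots,\sigma^2,1)\}.$$

Its normal is orthogonal to $a$, and it belongs to $\mathcal C(K,3/25)$ for some $K$ depending on $\sigma$.

Given $V$, the two models are centred normal with diagonal covariance matrices. The first variances agree. Each of the others is larger under $\tilde F_\sigma$, by a factor of at most $1+3\sigma^2$. Comparison of densities gives $\tilde F_\sigma\geq(1+3\sigma^2)^{-p/2}F$. Letting $\sigma\to0$, we see that an estimate which is Fisher consistent on $\mathcal C(K,3/25)$ for every $K$ has breakdown point zero at $F$.

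## 4. BREAKDOWN AND BIAS RESULTS

### 4·1. *The highest breakdown point*

THEOREM 1. *Let $K\geq K_0$ and $0<\kappa\leq1/8$. There is a model $F\in\mathcal C(K,\kappa)$ such that every estimate $\hat a$ which is Fisher consistent on $\mathcal C(K,\kappa)$ satisfies*

$$\varepsilon^*(\hat a,F)\leq\exp\{-1/(12\kappa)\}.$$

This follows from (5), since $\hat a(\tilde F)=\pm\tilde a$ is orthogonal to $a$. Giving up exact consistency gains little. Any value of $\hat a(\tilde F)$ makes an angle of at least $\pi/4$ with one of the two normal directions, so every estimate has maximum bias at least $1-2^{-1/2}$ at $F$ or at $\tilde F$ when $\varepsilon=\varepsilon_0$.

The next theorem shows that no example is essentially worse. Let $\theta(G)\in[0,\pi/2]$ be the angle between the lines spanned by $\hat a_D(G)$ and $a$.

THEOREM 2. *There is a constant $C$ such that, if $F\in\mathcal C(K,\kappa)$ and $G$ is any distribution with $D(F,G)\leq\exp(-C/\kappa)$, then*

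$$\sin\theta(G)\leq C\kappa^{-m/(m-4)}D(F,G). \tag{6}$$

Taking $G=F$ shows that $\hat a_D$ is Fisher consistent on every $\mathcal C(K,\kappa)$. An $\varepsilon$-contamination $G$ of $F$ has $D(F,G)\leq\varepsilon$, and $1-\cos\theta\leq\sin^2\theta$. Hence

$$B(\hat a_D,F,\varepsilon)\leq C^2\kappa^{-2m/(m-4)}\varepsilon^2\qquad\{\varepsilon\leq\exp(-C/\kappa)\}.$$

The right-hand side is below one if the constant in the exponential is taken large enough. This gives the main conclusion.

COROLLARY 1. *For $K\geq K_0$, $0<\kappa\leq1/8$ and every $p\geq1$,*

$$\exp(-C/\kappa)\ \leq\ \sup_{\hat a}\ \inf_{F\in\mathcal C(K,\kappa)}\varepsilon^*(\hat a,F)\ \leq\ \exp\{-1/(12\kappa)\},$$

*where the supremum is over all estimates which are Fisher consistent on $\mathcal C(K,\kappa)$. The single estimate $\hat a_D$ satisfies the lower bound for all $K$, $m$ and $\kappa$.*

### 4·2. *Finite samples*

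The necessary sample size is of the same exponential order.

COROLLARY 2. (i) *Let $G_n$ be the empirical distribution of $n$ observations from an $\varepsilon$-contamination of $F\in\mathcal C(K,\kappa)$. If $\varepsilon+(p/n)^{1/2}\leq\exp(-C/\kappa)$ then, with probability at least $0{\cdot}9$,*

$$\sin\theta(G_n)\leq C\kappa^{-m/(m-4)}\{\varepsilon+(p/n)^{1/2}\}.$$

(ii) *Let $K\geq K_0$, $0<\kappa\leq1/8$ and $n\leq\frac12\exp\{1/(12\kappa)\}$. For any estimate based on $n$ observations, there is an uncontaminated model in $\mathcal C(K,\kappa)$ under which its angular error is at least $\pi/4$ with probability at least $1/4$.*

*Proof.* For a class of sets with Vapnik–Chervonenkis dimension $d$, the expected uniform deviation of the empirical distribution is at most an absolute constant times $(d/n)^{1/2}$ (Devroye & Lugosi, 2001, Ch. 3–4). Half-spaces have $d=p+2$, so (i) follows from Markov's inequality and Theorem 2.

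For (ii), by (5) the joint distributions of the sample under $F$ and $\tilde F$ are within $n\varepsilon_0\leq\frac12$ in total variation. The events that the estimate makes an angle less than $\pi/4$ with $\pm a$ and with $\pm\tilde a$ are disjoint. Their probabilities under the respective models therefore sum to at most $3/2$. □

### 4·3. *Higher cumulants*

The exponential loss is peculiar to the fourth cumulant.

THEOREM 3. *Let $F\in\mathcal C(K)$ and $0<\kappa\leq1$. If $|\kappa_{2j}|\geq\kappa$ for some integer $j$ with $3\leq j<m/2$, then $\hat a_D$ is Fisher consistent at $F$ and $\varepsilon^*(\hat a_D,F)\geq c\kappa^C$.*

## 5. CONCLUDING REMARKS

The loss in Corollary 1 is due to ignorance of $\Sigma$. If its shape is known and the fit (3) is restricted to that shape, Lemma 1 below applies with $\beta=1$. It gives a breakdown point of at least $c$ throughout $\mathcal C(K)$, whatever the kurtosis.

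Theorem 1 covers M estimates with an estimated shape matrix, whenever the combined procedure is Fisher consistent. It does not contradict the conditional conjecture of Zamar (1989), since replicates or other external data may supply a robust estimate of $\Sigma$. It does limit what the sample alone can supply. In Example 1, a fraction $\varepsilon_0$ of outliers moves every Fisher consistent estimate of the ratio of the first two error variances from $1/2$ to $2$.

Infinitesimal measures of robustness give no warning of this behaviour. By (6), the angular bias of $\hat a_D$ has slope at most polynomial in $1/\kappa$ at zero, and the bias is still exponentially small at $\varepsilon=\exp(-C/\kappa)$. Yet in Example 1 the estimate has broken down by $\varepsilon_0$.

We have not determined the best constant in the exponent. Nor do we give an algorithm for $\hat a_D$, whose role is to show that the order in Theorem 1 is attainable.

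## APPENDIX

### *Proofs of Theorems 2 and 3*

Let $F\in\mathcal C(K)$. Let $\tilde F\in\mathcal M$ have normal $\tilde a\neq\pm a$ and shape $\tilde\Sigma$, and suppose that $D(F,\tilde F)\leq\delta$. We assume throughout that $\delta>0$ is smaller than a suitable constant depending on $K$ and $m$, and put $L=\log(1/\delta)$. Constants implied by $O(\cdot)$ depend only on $K$ and $m$.

Translate both distributions so that $Ex=0$ under $F$. By Jensen's inequality, the moment bound in (2) also holds for $X$ and $e$. In particular the eigenvalues of $\Sigma$ lie in $[c,C]$, and $E|U_1|^m\leq C$.

Choose a basis $t_1,t_2$ of the span of $a$ and $\tilde a$ which is orthonormal for $\Sigma$ and orthogonal for $\tilde\Sigma$, with $t_1'\tilde\Sigma t_1\geq t_2'\tilde\Sigma t_2$. Under the two models, $(t_1'x,t_2'x)'$ has the forms

$$y=Y(\cos\xi,\sin\xi)'+U,\qquad \tilde y=\tilde Y+\operatorname{diag}(1,\beta^{1/2})\tilde U,$$

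where $0\leq\beta\leq1$. Now $U$ and $\tilde U$ are circularly symmetric in $R^2$, and $\operatorname{cov}(U)=I$. The scalar $Y$ has mean zero and variance $\lambda\in[c,C]$. The vector $\tilde Y$ lies on a line with direction $(\cos\tilde\xi,\sin\tilde\xi)'$.

Put $\omega=|\sin(\xi-\tilde\xi)|$. This is the sine of the angle between $a$ and $\tilde a$ in the inner product given by $\Sigma$, so the sine of their Euclidean angle is at most $C\omega$. For $z=(u,v)'$ write

$$s=u\cos\xi+v\sin\xi,\qquad \tilde s=u\cos\tilde\xi+v\sin\tilde\xi.$$

We use two consequences of integration by parts. Suppose that two distribution functions on the line differ by at most $\delta$. Then the expectations of a continuous function differ by at most $\delta$ times its total variation. If also both tails are $O(r^{-4})$, the first two moments differ by $O(\delta^{1/2})$.

LEMMA 1. *We have*

$$\omega^2\leq C(1-\beta+\delta^{1/2}),\qquad \sin^2(\xi+\tilde\xi)\geq\omega^2-C\delta^{1/2},\qquad |\sin2\xi|\leq C(|\sin2\tilde\xi|+\delta^{1/2}).$$

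*Proof.* By considering coordinates, $\operatorname{pr}(\|\tilde y\|>r)\leq Cr^{-4}+4\delta$. Changing the sign of $\tilde U$ does not alter the distribution of $\tilde y$. Taking half the sum and half the difference, and using the circular symmetry of $\tilde U$, we see that $\tilde Y$ and $\tilde U$ both have tails $O(r^{-4}+\delta)$.

Condition each of them to have norm at most $\delta^{-1/4}$. This preserves the form of $\tilde y$, changes its distribution by $O(\delta)$ in total variation, and makes its tails $O(r^{-4})$. Comparison of variances now gives, for $\|z\|=1$,

$$\lambda s^2+u^2+v^2=\tilde\lambda\tilde s^2+\alpha(u^2+\beta v^2)+O(\delta^{1/2}), \tag{A1}$$

with $0\leq\tilde\lambda,\alpha\leq C$. Evaluate (A1) where $\tilde s=0$ and where $s=0$, and subtract. This yields $(\lambda+\tilde\lambda)\omega^2\leq\alpha(1-\beta)+O(\delta^{1/2})$, which proves the first inequality.

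The coefficients of $uv$ in (A1) give $\lambda\sin2\xi=\tilde\lambda\sin2\tilde\xi+O(\delta^{1/2})$. This proves the third inequality and shows that $\sin2\xi\sin2\tilde\xi\geq-C\delta^{1/2}$. The second follows because $\sin^2(\xi+\tilde\xi)=\omega^2+\sin2\xi\sin2\tilde\xi$. □

Let $g(w)=E\cos(w^{1/2}U_1)$ for $w\geq0$, and put $k=\log|g|$. Note that $g(0)=1$ and $|g'|\leq\frac12$. The next proof eliminates unknown functions by differentiation, as in the Darmois–Skitovich theorem (Kagan, Linnik & Rao, 1973, Ch. 3) and in Ben-Moshe (2021).

LEMMA 2. *There is an absolute constant $\gamma>0$ with the following property. Suppose that $\omega\geq\delta^{1/100}$, and let*

$$w^*=\sup\{w\leq L:\ g>\delta^\gamma\text{ on }[0,w]\}.$$

*Then $|\kappa_{2j}|\leq\delta^c$ for $3\leq j<m/2$. Moreover, either $|\kappa_4|\leq\delta^c$ or*

$$|k(w)+w/2-\kappa_4w^2/24|\leq\delta^c\qquad(0\leq w\leq w^*). \tag{A2}$$

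*Proof.* Put $\eta=\delta^\gamma$, where $\gamma\leq1/100$ is fixed in Step 3. By Lemma 1,

$$1-\beta\geq c\omega^2,\qquad|\sin(\xi+\tilde\xi)|\geq\omega/2. \tag{A3}$$

*Step* 1: *Taking logarithms.* The characteristic functions of $y$ and $\tilde y$ satisfy

$$|\phi(z)|=f(s)\,|g(u^2+v^2)|,\qquad|\tilde\phi(z)|=\tilde f(\tilde s)\,|\tilde g(u^2+\beta v^2)|,$$

where all four factors are continuous and $f(s)=|E\exp(isY)|$. Clipping the projections of $y$ and $\tilde y$ at $\pm\delta^{-1/4}$ gives

$$|\phi(z)-\tilde\phi(z)|\leq C(\delta^{3/4}\|z\|+\delta)\leq\delta^{1/2}\qquad(\|z\|^2\leq L). \tag{A4}$$

Choose $c_0\in(0,1]$, depending only on $K$ and $m$, so that $f(s)\geq\frac12$ for $s^2\leq c_0$. Note that $g\geq\frac12$ on $[0,c_0]$. We distinguish two cases:

(a) if $|\sin2\xi|>1/L$, put $w_1=c_0$;

(b) if $|\sin2\xi|\leq1/L$, put $w_1=w^*\geq c_0$.

Take a coordinate axis closest to the line $s=0$. Let $\Omega$ consist of the points with $\eta<u^2+v^2<w_1$ whose angle with this axis lies in $(1/L,2/L)$. This open set is symmetric under $v\mapsto-v$, and on it

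$$\eta^{1/2}/(2L)\leq|u|,|v|\leq L^{1/2}. \tag{A5}$$

In case (b) the line $s=0$ is within angle $1/L$ of the axis, so $|s|\leq3L^{-1/2}$ on $\Omega$. In both cases, therefore, $f(s)\geq\frac12$ and $|\phi|\geq\eta/2$ on $\Omega$. By (A4), $\Delta=\log|\phi|-\log|\tilde\phi|$ satisfies $|\Delta|\leq\delta^{1/4}$ there. With $h=\log f$, $\tilde h=\log\tilde f$ and $\tilde k=\log|\tilde g|$,

$$\Delta=h(s)-\tilde h(\tilde s)+N,\qquad N=k(u^2+v^2)-\tilde k(u^2+\beta v^2). \tag{A6}$$

*Step* 2: *Elimination.* All derivatives in this step are taken in the sense of generalized functions on $\Omega$. The chain rule applies because the four arguments in (A6) have nonvanishing gradients. Let

$$\partial=-\sin\xi\,\partial_u+\cos\xi\,\partial_v,\qquad\tilde\partial=-\sin\tilde\xi\,\partial_u+\cos\tilde\xi\,\partial_v.$$

These operators annihilate $h(s)$ and $\tilde h(\tilde s)$ respectively, so $\partial\tilde\partial N=\partial\tilde\partial\Delta$. Since $N$ is even in $v$, taking the part which is odd in $v$ gives

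$$-\sin(\xi+\tilde\xi)N_{uv}=(\partial\tilde\partial\Delta)_{\rm odd}. \tag{A7}$$

Put $\Psi=N_{uv}/(4uv)=k''-\beta\tilde k''$, with arguments as in (A6). Then

$$(1-\beta)k'''=\Psi_v/(2v)-\beta\Psi_u/(2u). \tag{A8}$$

In case (a) we can also solve for $k''$. By (A6),

$$2(\Delta_{uv}-N_{uv})=\sin2\xi\;h''(s)-\sin2\tilde\xi\;\tilde h''(\tilde s).$$

Both sines are at least $c/L$ in absolute value, by Lemma 1. Since $|\tilde\partial s|=|\partial\tilde s|=\omega$, applying $\tilde\partial$ or $\partial$ and using (A7) expresses $h'''$ or $\tilde h'''$ in terms of $\Delta$, with coefficients $O(L\omega^{-2})$. The same then holds for

$$N_{uuu}=\Delta_{uuu}-\cos^3\xi\;h'''+\cos^3\tilde\xi\;\tilde h'''.$$

Direct differentiation gives

$$(1-\beta)(12uk''+8u^3k''')=12u\Psi+4u^2\Psi_u-\beta N_{uuu}. \tag{A9}$$

By (A3), (A7) and (A8), $k'''(u^2+v^2)$ is a sum of a bounded number of terms. Each is the product of a derivative of order at most three of $\Delta(u,\pm v)$, fixed integer powers of $u$ and $v$, and a constant of size $O(L\omega^{-4})$. In case (a), by (A9), the same is true of $k''(u^2+v^2)$.

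*Step* 3: *Polynomial approximation.* Let $\chi$ be smooth with compact support in $(\eta,w_1)$. Let $\|\chi\|_3$ be the largest supremum norm of its derivatives of orders $0$ to $3$. Test the identities of Step 2 against $\chi(u^2+v^2)$ times a smooth bump in the polar angle, with integral one and width of order $1/L$, chosen so that the product is supported in $\Omega$. Move all derivatives off $\Delta$ and use (A5). For an absolute constant $C_0$, independent of $\gamma$, we obtain

$$\Big|\int k\chi'''\,dw\Big|\leq C\omega^{-4}(L/\eta)^{C_0}\delta^{1/4}\|\chi\|_3\leq\delta^{1/5}\|\chi\|_3,$$

on taking $\gamma=\min\{1/100,\,1/(200C_0)\}$. In case (a) the same bound holds for $\int k\chi''\,dw$.

Convolve $k$ with a smooth probability kernel rescaled to $[-\eta^3,\eta^3]$. On $[2\eta,w_1-2\eta^3]$ the result has third derivative $O(\delta^{1/5}\eta^{-12})=O(\eta^8)$. It is also within $\eta^2$ of $k$, because $|k'|\leq1/(2\eta)$ on $[0,w_1]$. Since $w_1\leq L$, there is a polynomial $P$ of degree at most two with $|k-P|\leq2\eta^2$ on $[2\eta,w_1-2\eta^3]$. In case (a), the same argument with second derivatives allows us to take $P$ of degree at most one.

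The coefficients of $P$ are $O(1)$, since $k$ is bounded on $[c_0/4,c_0/2]$. Using $|k'|\leq1$ near zero and $|k'|\leq1/(2\eta)$ near $w_1$, we conclude that

$$|k-P|\leq C\eta\quad\text{on }[0,w_1]. \tag{A10}$$

*Step* 4: *Comparison with the cumulants.* As $E|U_1|^m\leq C$,

$$k(w)=\sum_{1\leq j<m/2}\frac{(-1)^j\kappa_{2j}}{(2j)!}w^j+O(w^{m/2})\qquad(0\leq w\leq c_0).$$

The difference between this sum and $P$ is a polynomial of bounded degree which is $O(\eta)$ on $[0,\eta^{2/m}]$. Its coefficient of $w^j$ is therefore $O(\eta^{1-2j/m})$. This bounds $\kappa_{2j}$ for $j\geq3$, and also $\kappa_4$ in case (a). In case (b) it combines with (A10) to bound the left-hand side of (A2) by $CL^2\eta^{1-4/m}\leq\delta^c$. □

By a theorem of Marcinkiewicz (1939), the exponential of a polynomial of degree four is not a characteristic function. We need a quantitative form of this fact which uses only (A2).

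LEMMA 3. *If $\omega\geq\delta^{1/100}$, then $|\kappa_4|\leq C/L$.*

*Proof.* By Lemma 2 we may assume (A2). We suppose that $|\kappa_4|L$ exceeds a sufficiently large constant and derive a contradiction. Put $P_0(w)=-w/2+\kappa_4w^2/24$. Either $w^*=L$ or $k(w^*)=-\gamma L$.

If $\kappa_4>0$, then $P_0\geq-3/(2\kappa_4)>1-\gamma L$, so (A2) forces $w^*=L$. But $P_0(L)>1$, whereas $k\leq0$. This contradicts (A2).

If $\kappa_4<0$, put $\nu=-\kappa_4/24$. Excess kurtosis is at least $-2$, so $\nu\leq1/12$. Since $P_0\geq-5/\nu>1-\gamma L$ on $[0,2/\nu]$ and $L\geq2/\nu$, we have $w^*\geq2/\nu$. Let

$$q(\zeta)=(12/\pi)^{1/2}\exp\{-12(\zeta+i\nu^{-1/2})^2\}.$$

By Fubini's theorem and Jensen's inequality,

$$\int_{-\infty}^\infty g(\zeta^2)q(\zeta)\,d\zeta=E\exp(\nu^{-1/2}U_1-U_1^2/48)\geq\exp(-1/48). \tag{A11}$$

On the real line, $|q|$ is $\exp(12/\nu)$ times the $N(0,1/24)$ density. By (A2), replacing $g(\zeta^2)$ by $\exp P_0(\zeta^2)$ changes the integral by at most

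$$\exp(12/\nu)\{\delta^c+2\exp(-12w^*)\}\leq3\exp(-12/\nu)\leq3\exp(-144).$$

Here we used that $\nu L$ is large.

In the new integral, shift the contour to $\zeta=r-i\nu^{-1/2}$ with $r$ real. There

$$\operatorname{Re}P_0(\zeta^2)=-1/(2\nu)+\tfrac{11}2r^2-\nu r^4\leq-6+6r^2.$$

The new integral thus has modulus at most $2^{1/2}\exp(-6)$, which contradicts (A11). □

LEMMA 4. *If $F\in\mathcal C(K,\kappa)$, $\omega\leq\delta^{1/100}$ and $\delta\leq\exp(-C/\kappa)$ for a sufficiently large $C$, then $\omega\leq C\kappa^{-m/(m-4)}\delta$.*

*Proof.* Rotate the plane so that $y=(Y+U_1,U_2)'$. Write the line containing $\tilde Y$ as $n'\tilde Y=\tilde b$, where $n=(\tau,1)'$ and $\omega\leq|\tau|\leq2\omega$. Let $t$ be a unit vector orthogonal to $n$ with respect to the error shape matrix of $\tilde y$. For $j=1,2$, the variables

$$(t+jn)'\tilde y-j\tilde b,\qquad(t-jn)'\tilde y+j\tilde b \tag{A12}$$

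have the same distribution. With $y$ in place of $\tilde y$, their distribution functions therefore differ by at most $2\delta$.

Chebyshev's inequality first gives $\tilde b=O(1)$. Comparison of means and variances then gives

$$\tilde b=O(\delta^{1/2}),\qquad t'\operatorname{diag}(1+\lambda,1)\,n=O(\delta^{1/2}).$$

We may thus rescale $t$ to $(1,\rho)'$, which preserves the equality in distribution in (A12), and

$$\ell=|\tau|+|\rho|+|\tilde b|\leq C\delta^{1/100}.$$

Put $W=y_1+jy_2$ and $Z=j\tau y_1+\rho y_2-j\tilde b$. The distribution of $y$ is invariant under $y_2\mapsto-y_2$. Hence the variables (A12), with $y$ in place of $\tilde y$, are distributed as $W+Z$ and $W-Z$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $r\geq1$ and $i\in\{0,1,3\}$, let $\psi'(w)=w^i\chi(w/r)$. Then $\psi$ has total variation $O(r^4)$ and $\psi''=O(r^2)$. Taylor expansion of $E\psi(W+Z)-E\psi(W-Z)$ gives

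$$E\{\psi'(W)Z\}=O(\delta r^4+r^2\ell^2).$$

Removing the cut-off changes this expectation by at most $r^{4-m}E(|W|^{m-1}|Z|)=O(\ell r^{4-m})$. Thus $EZ$, $E(WZ)$ and $E(W^3Z)$ are all $O(R)$, where

$$R=\delta r^4+r^2\ell^2+\ell r^{4-m}.$$

So is the joint cumulant $\operatorname{cum}(W,W,W,Z)=E(W^3Z)-E(W^3)EZ-3E(W^2)E(WZ)$.

On the other hand, with $\kappa_Y$ the fourth cumulant of $Y$,

$$EZ=-j\tilde b,\qquad E(WZ)=j\{(1+\lambda)\tau+\rho\},$$
$$\operatorname{cum}(W,W,W,Z)=j\{\tau\kappa_Y+(1+j^2)\kappa_4(\tau+\rho)\}.$$

Divide the last identity by $j$ and subtract the cases $j=1,2$. This gives $\kappa_4(\tau+\rho)=O(R)$. Together with the first two identities and $\lambda\geq c$, it yields $\kappa\ell\leq C_1R$ for some $C_1\geq1$ depending only on $K$ and $m$.

Take $r=(4C_1/\kappa)^{1/(m-4)}$, so that $C_1r^{4-m}=\kappa/4$. The assumed bound on $\delta$ ensures that $C_1r^2\ell\leq\kappa/4$. Hence $\omega\leq\ell\leq2C_1\delta r^4/\kappa$, as required. □

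*Proof of Theorem* 2. Let $\tilde F$ be as in (3). There is nothing to prove if $\tilde a=\pm a$. Otherwise, by (4), we may take $\delta=3D(F,G)$, or any sufficiently small $\delta>0$ if $D(F,G)=0$. If the constant in the hypothesis is large enough, the conclusion of Lemma 3 is incompatible with $|\kappa_4|\geq\kappa$. Hence $\omega<\delta^{1/100}$, and Lemma 4 gives (6). □

*Proof of Theorem* 3. Choose $\delta$ in the same way. If $D(F,G)\leq c\kappa^C$ for suitable constants, the first conclusion of Lemma 2 is incompatible with $|\kappa_{2j}|\geq\kappa$. Hence $\sin\theta(G)\leq CD(F,G)^{1/100}$. This vanishes at $G=F$ and, after decreasing $c$, is at most $\frac12$ throughout the stated range. □
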